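# Local Backups: The Quasi-Polynomial Sample Complexity of In-Sample RL

Claude

*Autonomous unpublished manuscript*

## Abstract

In-sample offline reinforcement learning guards against distribution shift one state at a time. The Regularized Evaluation Gap (REG) method derives such an algorithm from a robust program through three practical choices: a square loss, a target critic, and the replacement of the initial distribution by the data distribution. We ask what statistical guarantee survives these choices. In tabular MDPs with single-policy coverage, where regret $\tilde O(n^{-1/2})$ is attainable, we show that optimally tuned REG has worst-case regret $\exp(-\sqrt{2\log(1/\gamma)\log n})$, up to logarithmic factors. Its sample complexity is therefore quasi-polynomial. Yet no monotone backup based on the logged distribution of action values does better, even with oracle tuning. The square is the only power loss that attains this limit, and the expectile loss of IQL needs about the square of REG's sample size. Finally, tempering the state weights in REG's linear term restores the rate $\tilde O(n^{-1/2})$.

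## 1. Introduction

Offline reinforcement learning (RL) builds a policy from logged transitions. Its tabular theory is well understood. If the data cover one optimal policy, value iteration with a count-based penalty has regret $\tilde O(n^{-1/2})$ from $n$ transitions, which is minimax optimal (Rashidinejad et al., 2021; Li et al., 2024).

Many practical algorithms keep no counts. Implicit Q-Learning (IQL; Kostrikov et al., 2022), Extreme Q-Learning (EQL; Garg et al., 2023) and Sparse Q-Learning (SQL; Xu et al., 2023) fit a state value to the logged action values under an asymmetric loss. They then reweight the behavior policy.

Shen, Shen and Fox (2026) give a principled route to such losses. Their method, REG, bounds the evaluation gap over all critics that fit the data under a loss $f$, and passes to the dual. To obtain an algorithm, they take $f(x)=x^2/2$, bootstrap from a target critic, and replace the dual term $\alpha\mathbb E_{d_0}[V]$ by $\alpha\mathbb E_{\mathcal D}[V]$. We call this linear term the *anchor*. They also report that $\alpha$ behaves like IQL's expectile parameter.

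Their regret bound concerns the dual solution. What rate does the algorithm itself attain? Does it depend on $f$, or on choosing REG over IQL? Our main contributions:

1. We construct one MDP that defeats every *local rule* at once (Definition 4.1). No such rule has polynomial sample complexity, even if it is tuned by evaluation in the true environment.
2. We give matching upper and lower bounds for REG with every power loss, for IQL, and for EQL (Table 1). Square-loss REG is optimal among local rules up to a factor $O(\sqrt{\log n}\log\log n)$.
3. We show that tempering the anchor by any exponent in $(0,1/2]$ restores a polynomial rate.

*Table 1. Worst-case rates at a fixed discount $\gamma$, with $\Gamma=\log(1/\gamma)$ and $L=\log(1/\varepsilon)$. The last column is to leading order.*

| Backup | Regret | $\log$(samples for regret $\varepsilon$) |
|---|---|---|
| Any local rule | $\tilde\Omega(e^{-\sqrt{2\Gamma\log n}})$ | at least $L^2/(2\Gamma)$ |
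| REG, square loss | $\tilde\Theta(e^{-\sqrt{2\Gamma\log n}})$ | $L^2/(2\Gamma)$ |
| REG, loss $\lvert x\rvert^q$ | $\tilde\Theta(e^{-\sqrt{2\Gamma\log n/(1+\lvert q-2\rvert)}})$ | $(1+\lvert q-2\rvert)L^2/(2\Gamma)$ |
| IQL, implicit policy | $\tilde\Theta(e^{-\sqrt{\Gamma\log n}})$ | $L^2/\Gamma$ |
| EQL | $(\log n)^{-1+o(1)}$ | $\varepsilon^{-1+o(1)}$ |
| Tempered REG | $\tilde O(n^{-1/2})$ | at most $2L$ |

## 2. Related Works

**Action-Level Conservativeness.** The closest work is Liu et al. (2020). They observe that constraints on action probabilities still permit bootstrapping from rare states, and show the failure empirically on a combination lock. Our hard instance builds on this idea. Buckman et al. (2021) view proximal penalties as loose uncertainty penalties and compare the resulting upper bounds. Neither work determines a rate or gives a lower bound valid for all penalties and tunings.

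**Divergence Regularization.** In contextual bandits, KL regularization is too weak under single-policy coverage, while $\chi^2$-type regularization gives polynomial rates (Huang et al., 2025). Our EQL bound quantifies the first fact for MDPs. The second fact extends to MDPs when the occupancy is regularized (Zhan et al., 2022), and we show that it fails for per-state regularization. Liu (2026) shows that a reference policy covers the KL-regularized optimum up to a temperature-dependent power law. That work measures regularized regret at a given temperature, whereas we measure ordinary regret at the best one.

**Semi-Gradient Methods.** Up to a constant shift of the values, square-loss REG has the same value update as SQL and as $\chi^2$ semi-gradient DICE. Kim et al. (2025) prove that semi-gradient DICE learns a policy ratio in place of an occupancy ratio.

Our work determines the statistical cost of this change. To our knowledge, it gives the first matching upper and lower regret rates for these backups under single-policy coverage.

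## 3. Preliminaries

We consider an MDP with $S$ states, $K$ actions, kernel $P$, rewards $r(s,a)\in[0,1]$, initial distribution $d_0$ and discount $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$ and $\Gamma=\log(1/\gamma)$. A policy $\pi$ has normalized discounted occupancy $d_\pi$ and return $J_\pi=H\,\mathbb E_{d_\pi}[r]$. Its regret is $J^*-J_\pi$, where $J^*$ is the optimal return.

The dataset consists of $n$ independent transitions with $(s,a)\sim d_\mu$, for a stationary behavior policy $\mu$. It yields counts $N(s,a)$ and $N(s)$, frequencies $\hat\mu(a|s)=N(s,a)/N(s)$, and an empirical kernel $\hat P$.

**Assumption 3.1.** Some deterministic optimal policy has occupancy $d^*(s,a)\le C\,d_\mu(s,a)$ for all $(s,a)$.

**In-sample Value Learning.** For $f(x)=|x|^q/q$ with $q>1$, REG holds $Q$ fixed and minimizes
$$\mathbb E_{\mathcal D}\big[\tfrac1q(Q(s,a)-V(s))_+^q\big]+\alpha^{q-1}\,\mathbb E_{\mathcal D}[V(s)]. \tag{1}$$
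The case $q=2$ is equation (10) of Shen et al. We study the exact tabular fixed point. Let $\hat Q=r+\gamma\hat P\hat V$ on visited pairs, $\hat A=\hat Q-\hat V$ and $\rho=q-1$. At each visited state, $\hat V$ solves the equation below, and the policy is $\hat\pi=w\hat\mu$.

| Backup | Equation | Weight $w$ | Parameter $u$ |
|---|---|---|---|
| REG$_q$ | $\mathbb E_{\hat\mu}[\hat A_+^\rho]=\alpha^\rho$ | $(\hat A_+/\alpha)^\rho$ | $\alpha^{\min(\rho,1)}$ |
| IQL | $\mathbb E_{\hat\mu}[\hat A_+]=u\,\mathbb E_{\hat\mu}[\hat A_-]$ | $\propto\mathbb I(\hat A\ge0)+u\,\mathbb I(\hat A<0)$ | $(1-\tau)/\tau\le1$ |
| EQL | $\mathbb E_{\hat\mu}[e^{\hat A/u}]=1$ | $e^{\hat A/u}$ | the temperature |

The REG policy is the maximizer of weighted behavior cloning. The orthogonal policy gradient of Shen et al. adds a vector orthogonal to the cloning gradient, so it creates no new stationary points. The IQL policy, for expectile $\tau$, is the implicit policy of Hansen-Estruch et al. (2023). Our lower bounds also cover advantage-weighted regression.

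At unvisited states, $\hat V$ is fixed arbitrarily in $[-H,H]$ and $\hat\pi$ is arbitrary. Each backup is monotone and commutes with adding a constant. The update is therefore a $\gamma$-contraction with a unique fixed point. For $u\le1$ it preserves $[-H,H]^S$, so $|\hat V|,|\hat Q|\le H$.

## 4. Offline RL via Local Backups

We first isolate what these methods have in common and prove a lower bound from it. We then find the rate of each method and repair REG. All proofs are in Appendix A.

### 4.1. The Challenge of Local Information

Both terms of (1) weight a state by $N(s)$. The count therefore cancels from the first-order condition, and only action frequencies remain.

**Definition 4.1** (Local Rule). A local rule starts from a $V_0$ that is constant on visited states. At those states it iterates
$$Q_i=r+\gamma\hat PV_i,\qquad V_{i+1}(s)=\Phi_i\big(\text{law of }Q_i(s,a),\ a\sim\hat\mu(\cdot|s)\big),$$
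where each $\Phi_i$ is nondecreasing under first-order stochastic dominance. It takes $\hat Q$ to be an iterate or the limit. Its policy satisfies $\hat\pi(a|s)\ge\hat\pi(a'|s)$ whenever $N(s,a)>N(s,a')>0$ and $\hat Q(s,a)>\hat Q(s,a')$.

Besides the three backups above, this includes means, quantiles, in-sample maxima and expected maxima of several sampled actions. The policy condition holds for any reweighting of $\hat\mu$ by a nondecreasing function of $\hat Q$.

### 4.2. A Lower Bound for Every Local Rule

Our instance offers two chains that lead to a reward. On both, the behavior policy continues at depth $t$ with probability proportional to $\gamma^t$. The good chain is covered, because the behavior policy also enters it from the side. The bad chain has no side entrance, and it ends in a hazard that the data miss. The data at each state of the bad chain look at least as favorable as at its good counterpart.

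**Theorem 4.2.** *Let $k\ge1$ be an integer, $\delta\in(0,1]$ and $M=27\log(80(k+1))$. Suppose*
$$\frac{18(k+1)HM}{\delta\gamma^{k+1}}\le n\le\delta^{-k}\gamma^{-k(k+1)/2}.$$
*There is an instance with $2k+4$ states, two actions and $C=2$ on which, with probability at least $4/5$, all local rules simultaneously have regret at least*
$$\frac{\delta H\gamma^{k+2}}{360(k+1)M}. \tag{2}$$

The bound is simultaneous, so selecting a rule by its true return does not help.

**Corollary 4.3.** *The bound (2) can be made:*

1. *$\Omega\big(e^{-\sqrt{2\Gamma\log n}}/(\sqrt{\log n}\log\log n)\big)$ for fixed $\gamma$, with $O(\sqrt{\log n})$ states;*
2. *$\Omega(n^{-1/k})$ for fixed $\gamma$ and $k\ge2$, with $2k+4$ states;*
3. *$\Omega(1/\log H)$ as $H\to\infty$, with $O(H)$ states and $n=\lfloor e^{H/2}\rfloor$.*

Thus ten states already rule out the rate $n^{-1/2}$, and the required sample size can be exponential in the horizon.

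### 4.3. Theoretical Analysis of REG, IQL and EQL

Put $\iota=8(S+\log(5SKn))$ and $\xi=\sqrt{2SC\iota/n}+2SC\iota/n$.

**Theorem 4.4** (Finite-Sample Bound). *Let $u=\gamma^\ell$ for an integer $\ell\ge1$, and let $\Lambda=\prod_{j=0}^{\ell-1}4W_j$, where*
$$W_j=(H\gamma^j/\alpha)^\rho\ \ (\mathrm{REG}_q),\qquad W_j=1/u\ \ (\mathrm{IQL}),\qquad W_j=e^{H\gamma^j/u}\ \ (\mathrm{EQL}).$$
*Under Assumption 3.1, with probability at least $1-1/n$,*
$$J^*-J_{\hat\pi}\le H^2\Big(12Cu+\frac{SK\iota\Lambda}{nu^2}+\xi\Big).$$

Apart from the usual sampling term $\xi$, the bound has two parts:

- **Bias:** the term $12Cu$ includes the cost of distrusting rare actions that the optimal policy needs.
- **Compounded Shift:** $W_j$ bounds the weight that an estimation error $j$ steps ahead can justify. These weights multiply along a path.

The next theorem shows that this trade-off is tight. Define
$$\varepsilon_n=\exp\Big(-\sqrt{\tfrac{2\Gamma\log n}{\kappa}}\Big),\qquad \kappa=\begin{cases}1+|q-2|&(\mathrm{REG}_q),\\ 2&(\mathrm{IQL}),\end{cases}$$
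and let $\varepsilon_n=1/\log n$ for EQL.

**Theorem 4.5** (Sharp Rates). *Fix $\gamma$, $C\ge2$ and one of the backups. Consider instances that satisfy Assumption 3.1 with $S,K\le\log n$. There is a constant $c$ such that, for all large $n$:*

1. *A choice of $u$ depending only on $n$, $\gamma$ and the backup gives expected regret at most $c\,\varepsilon_n$ on every instance.*
2. *On some instance, with probability at least $4/5$, the regret is at least $\varepsilon_n/\log^c(1/\varepsilon_n)$. This holds simultaneously for all $u$ and all policy extractions allowed by Definition 4.1.*

**The Role of the Square Loss.** The following intuition explains why $\kappa$ is smallest at $q=2$. To compete with every covered policy at accuracy $\varepsilon$, a rule must give an action with advantage $x$ a weight of about $x/\varepsilon$ or more. An error $j$ steps ahead creates a false advantage of order $\gamma^j$. A path toward that error is then amplified by at least $\prod_j\max(1,\gamma^j/\varepsilon)\approx e^{L^2/(2\Gamma)}$.

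The linear weight of the square loss meets the requirement exactly at every scale. Larger powers overweight large advantages. Smaller powers and expectiles overweight small ones.

### 4.4. Practical Algorithm

The obstruction comes from the exact cancellation of $N(s)$ in (1). For $\beta\in(0,1/2]$, we temper the anchor:
$$\min_{V\ge0}\ \sum_{s,a}\frac{N(s,a)}2\big(Q(s,a)-V(s)\big)_+^2+\alpha\sum_sN(s)^{1-\beta}V(s). \tag{3}$$

**Algorithm 1** Tempered REG

1. Initialize $V=0$, and keep $V=0$ at unvisited states.
2. Repeat until convergence: set $Q=r+\gamma\hat PV$ and update $V$ by (3).
3. Return $\hat\pi\propto\hat\mu\hat A_+$ where $\hat V>0$, and any policy elsewhere.

**Theorem 4.6.** *Let $\alpha=H\sqrt{K\iota}$. Under Assumption 3.1, with probability at least $1-1/n$, Algorithm 1 satisfies $\hat V\le V^{\hat\pi}$ and*
$$J^*-J_{\hat\pi}\le H^2\big(4C\sqrt{K\iota}\,(S/n)^\beta+\xi\big).$$

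At $\beta=0$, (3) is a local rule and has no polynomial rate for any $\alpha$. The repair is a form of count-based pessimism, and its proof uses a Cauchy–Schwarz step familiar from Kumar et al. (2020). It shows that the square loss and the target critic can both be kept. We do not claim optimal dependence on $S$, $K$, $C$ or $H$.

## 5. Conclusion

Square-loss REG has quasi-polynomial sample complexity, and this is the best that local backups allow. The loss determines the constant in the exponent, which separates REG from IQL. The anchor determines whether a polynomial rate is possible.

These are worst-case results for exact tabular updates on independent transitions. They do not address function approximation, early-stopped gradient descent or benchmark performance. Implementing the tempered anchor with a learned state density is a natural next step.

## A. Proofs

### A.1. Proof of Theorem 4.2

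Fix $k,\delta,M$ as in the theorem, and numbers $\nu_1,\dots,\nu_k\in(0,1]$. Put
$$p=\frac{\gamma}{9(k+1)},\qquad \eta=\frac1{10M},\qquad \zeta=\frac{\eta\gamma^{k+1}}2.$$
The states are a side entrance $\sigma$, a root $o$, two chains $g_1,\dots,g_k$ and $b_1,\dots,b_k$, and absorbing states $\top,\bot$. Write $g_{k+1}=b_{k+1}=\top$. Let $d_0(o)=\delta p$ and $d_0(\sigma)=1-\delta p$. The transitions and behavior policy are as follows, with $\theta\in[0,1]$ chosen below.

| State | Action 0 leads to | Action 1 leads to | $\mu(1\mid s)$ |
|---|---|---|---|
| $\sigma$ | $\top$ | uniform on $\{o,g_1,\dots,g_k\}$ | $1/4$ |
| $o$ | $g_1$ | $b_1$ | $3/4$ |
| $g_t$ | $\bot$ | $g_{t+1}$ | $\delta\gamma^t/4$ |
| $b_t$ | $\bot$ | $b_{t+1}$ | $\nu_t^\theta$ |
| $\top,\bot$ | itself | itself | $0$ |

There is one exception, the *hazard*: the pair $(b_k,1)$ leads to $\bot$ with probability $\eta$. The reward is $1$ at $\top$, $\zeta$ at $(o,1)$, and $0$ elsewhere.

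**Lemma A.1.** *Suppose $2HM/(\delta p\gamma^k)\le n\le\prod_t\nu_t^{-1}$. For some $\theta$, Assumption 3.1 holds with $C=2$, and:*

*(a) Every policy with $\pi(1|o)\ge1/2$ has regret at least (2).*

*(b) With probability at least $4/5$, every state other than $\sigma$ is visited, the hazard is never observed, $N(o,1)>N(o,0)>0$, and for all $t$,*
$$\hat\mu(1|g_t)\le\delta\gamma^t/2,\qquad \hat\mu(1|b_t)\ge\nu_t/2.$$

*Proof.* **Regret.** Action 1 is optimal on both chains. Hence
$$Q^*(o,0)-Q^*(o,1)=\eta H\gamma^{k+1}-\zeta\ge\eta H\gamma^{k+1}/2.$$
Multiplying by $d_0(o)/2$ gives (a).

**Coverage.** Take the optimal policy that plays 1 on the chains and 0 elsewhere. Since $p\le1/18$, each $s\in\{o,g_1,\dots,g_k\}$ has
$$Hd_\mu(s)\ge\frac{(1-\delta p)\gamma}{4(k+1)}\ge2p.$$
The ratio $d^*/d_\mu$ is $4/3$ at $(\sigma,0)$. It is at most 2 on the rest of the support of $d^*$:

- $Hd^*(o,0)=\delta p$, while $Hd_\mu(o,0)\ge p/2$.
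- $Hd^*(g_t,1)=\delta p\gamma^t$, while $Hd_\mu(g_t,1)\ge\delta p\gamma^t/2$.
- $d^*(\top,0)\le\gamma$, while $d_\mu(\top,0)\ge\frac34(1-\delta p)\gamma\ge\gamma/2$.

**Counts.** We have $nd_\mu(b_k,1)=\frac34nd_\mu(o)\gamma^k\prod_t\nu_t^\theta$. This is at least $M$ at $\theta=0$ and at most 1 at $\theta=1$. Choose $\theta$ to make it equal to $M$. The hazard then appears in the data with probability at most $M\eta=1/10$.

Consider the counts $N(s)$ and $N(s,1)$ at the $2k$ chain states, together with $N(o,0)$, $N(o,1)$, $N(\top)$ and $N(\bot)$. Each of these $4(k+1)$ binomial counts has mean at least $M$. On the bad chain this holds because $d_\mu$ decreases along it. For the others it follows from the lower bound on $n$, the coverage bounds, and $d_\mu(\bot)\ge\gamma d_\mu(g_1,0)$.

By Chernoff's inequality, each count lies strictly between $2/3$ and $4/3$ times its mean, except with probability $2e^{-M/27}$. These exceptions have total probability at most $1/10$. Outside them, $\hat\mu(1|s)$ is within a factor 2 of $\mu(1|s)$ on both chains, and $N(o,1)>N(o,0)>0$. Since $\nu_t^\theta\ge\nu_t$, (b) follows. ∎

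*Proof of Theorem 4.2.* Apply Lemma A.1 with $\nu_t=\delta\gamma^t$, and work on the event in (b). There, $\hat\mu(1|b_t)\ge\hat\mu(1|g_t)$ for all $t$. We claim that every local rule satisfies
$$V_i(b_t)\ge V_i(g_t)\ge V_i(\bot)\qquad(1\le t\le k+1).$$

This holds at $i=0$. Assume it at $i$. The law of $Q_i$ is a point mass at $\gamma V_i(\bot)$ in state $\bot$, and a point mass at a larger value in state $\top$. At a chain state $s$ with successor $s'$, it has mass $\hat\mu(1|s)$ at $\gamma V_i(s')$ and the rest at $\gamma V_i(\bot)$. So the law at $b_t$ dominates the law at $g_t$, which dominates the law at $\bot$. Monotonicity of $\Phi_i$ gives the claim at $i+1$.

It follows that $\hat Q(o,1)\ge\hat Q(o,0)+\zeta$. Since $N(o,1)>N(o,0)>0$, we get $\hat\pi(1|o)\ge1/2$, and (a) applies. ∎

*Proof of Corollary 4.3.* Take $(k,\delta)$ to be $(\lceil\sqrt{2\log n/\Gamma}\rceil,1)$, $(k,n^{-1/k})$ and $(\lceil H\rceil,1)$, respectively. The upper condition on $n$ holds in each case, using $\Gamma\ge1/H$ in the third. The lower condition holds once $n$ is large. ∎

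### A.2. Proof of Theorem 4.4

**Lemma A.2.** *With probability at least $1-1/n$, the following hold.*

*(a) Every state or pair $z$ has $N(z)\le2\max\{nd_\mu(z),\iota\}$. If $nd_\mu(z)\ge\iota$, then also $N(z)\ge nd_\mu(z)/2$.*

*(b) Every visited pair has $\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le\sqrt{\iota/N(s,a)}$.*

*Proof.* Part (a) consists of at most $4SK$ inequalities. By Chernoff's bounds, each fails with probability at most $e^{-\iota/8}$. For (b), condition on $N(s,a)$ and apply Hoeffding's inequality to each subset of states. One pair then fails with probability at most $2^Se^{-\iota/2}$. Both probabilities are at most $1/(5SKn)$. ∎

Work on this event. Let $\mathcal Z=\{(s,a):nd_\mu(s,a)\ge\iota\}$ and $\Delta=\gamma(\hat P-P)\hat V$. If $|\hat V|\le H$, then on $\mathcal Z$,
$$\mu/4\le\hat\mu\le4\mu,\qquad |\Delta|\le H\sqrt{2\iota/(nd_\mu)}. \tag{4}$$

**Lemma A.3.** *If $|\hat V|\le H$ and $\hat Q=r+\gamma\hat P\hat V$ on visited pairs, then*
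$$J^*-\mathbb E_{d_0}[\hat V]\le H\,\mathbb E_{d^*}[\hat A\,\mathbb I_{\mathcal Z}]+H^2\xi.$$

*Proof.* The flow equation for $d^*$ gives the standard identity
$$J^*-\mathbb E_{d_0}[\hat V]=H\,\mathbb E_{d^*}[r+\gamma P\hat V-\hat V].$$
The integrand is at most $2H$. Since $d^*$ is supported on at most $S$ pairs, its mass outside $\mathcal Z$ is at most $SC\iota/n$. On $\mathcal Z$ the integrand equals $\hat A-\Delta$. Finally, (4), Jensen's inequality and $\mathbb E_{d^*}[1/d_\mu]\le SC$ give $\mathbb E_{d^*}[|\Delta|\,\mathbb I_{\mathcal Z}]\le H\sqrt{2SC\iota/n}$. ∎

*Proof of Theorem 4.4.* We split the regret at $\mathbb E_{d_0}[\hat V]$.

**Underestimation.** Each backup satisfies $\hat A\le2Hu/\hat\mu$ on visited pairs:

- REG$_q$ has $\hat\mu\hat A_+^\rho\le\alpha^\rho$. If $\rho\ge1$, this gives $\hat A\le u/\hat\mu$. If $\rho<1$, use $\hat A\le(2H)^{1-\rho}\hat A_+^\rho$.
- IQL has $\hat\mu\hat A_+\le u\,\mathbb E_{\hat\mu}[\hat A_-]\le2Hu$.
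- EQL has $\hat A\le u\log(1/\hat\mu)\le u/\hat\mu$.

Because the optimal policy is deterministic, $\mathbb E_{d^*}[1/\mu]\le C\sum_sd_\mu(s)=C$. By (4) and Lemma A.3,
$$J^*-\mathbb E_{d_0}[\hat V]\le H^2(8Cu+\xi). \tag{5}$$

**Overestimation.** Fix the data and run $\hat\pi$ in the true MDP. At unvisited states, set $\hat Q(s,\cdot)=\hat V(s)$ and $w=1$. Call a pair *thin* if $nd_\mu(s,a)<\iota/u^2$. Let $T\le\infty$ be the first time at which $(s_t,a_t)$ is thin. A subscript $t$ denotes evaluation at $(s_t,a_t)$.

At every state, $\hat V-V^{\hat\pi}=\mathbb E_{\hat\pi}[\hat Q-Q^{\hat\pi}-\hat A]$. A pair that is not thin lies in $\mathcal Z$ and satisfies
$$\hat Q-Q^{\hat\pi}=\Delta+\gamma P(\hat V-V^{\hat\pi}),\qquad|\Delta|\le\sqrt2Hu.$$
Iterate up to time $T$, and use $\hat Q-Q^{\hat\pi}\le H$ there. This gives
$$\mathbb E_{d_0}[\hat V]-J_{\hat\pi}\le\sqrt2H^2u+\mathbb E\Big[H\gamma^T-\sum_{t\le T}\gamma^t\hat A_t\Big]. \tag{6}$$

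Let $B=\hat A_+$ for REG$_q$ and EQL, and $B=0$ for IQL. At every state, $\mathbb E_{\hat\pi}[\hat A]\ge\mathbb E_{\hat\pi}[B]-u$. Indeed, REG$_q$ plays no negative advantage, IQL has $\mathbb E_{\hat\pi}[\hat A]=0$, and for EQL we use $xe^{-x/u}\le u$. The event $\{t\le T\}$ is determined before $a_t$ is drawn. We may therefore replace $\hat A_t$ by $B_t$ in (6) at a cost of $Hu$.

The quantity $H\gamma^T-\sum_{t\le T}\gamma^tB_t$ exceeds $Hu$ only if $T<\ell$ and $B_t\le H\gamma^{T-t}$ for all $t\le T$. By the formulas for $w$, this implies the event
$$F=\{T<\ell\text{ and }w_t\le W_{T-t}\text{ for all }t\le T\}.$$
Here we used that $W_j\ge1$ for $j<\ell$, and that IQL always has $w\le1/u$. Hence
$$\mathbb E_{d_0}[\hat V]-J_{\hat\pi}\le4H^2u+H\,\mathbb E[\gamma^T\mathbb I_F]. \tag{7}$$

**Change of measure.** On $F$, (4) gives $\hat\pi(a_i|s_i)\le4W_{T-i}\,\mu(a_i|s_i)$ for $i<T$. Summing over paths,
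$$\mathbb P_{\hat\pi}(F,\,T=t,\,s_t=s,\,a_t=a)\le\frac{\Lambda}{4W_0}\,\mathbb P_\mu(s_t=s)\,\hat\pi(a|s).$$
The left side vanishes unless $(s,a)$ is thin, $\hat\pi(a|s)>0$ and $w(s,a)\le W_0$. For such a pair we claim that
$$d_\mu(s)\hat\pi(a|s)\le\frac{4W_0\iota}{nu^2}.$$
This is immediate if $nd_\mu(s)<\iota$. Otherwise $d_\mu(s)\le2N(s)/n$, so the left side is at most $2W_0N(s,a)/n$. Lemma A.2 gives $N(s,a)\le2\iota/u^2$, which proves the claim.

Since $\sum_t\gamma^t\mathbb P_\mu(s_t=s)=Hd_\mu(s)$, summing over $t$, $s$ and $a$ yields
$$\mathbb E[\gamma^T\mathbb I_F]\le\frac{HSK\iota\Lambda}{nu^2}.$$
Substitute this into (7), add (5), and use $C\ge1$. ∎

### A.3. Proof of Theorem 4.5

Implicit constants depend only on $\gamma$, $q$ and $C$. We use the identity $2\max(\rho,1)-\rho=1+|q-2|$.

**Upper bound.** Here $SK\iota=O(\log^3n)$. Both $\xi$ and the contribution $H/n$ of the failure event are $o(\varepsilon_n)$.

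For REG$_q$, we have $\log W_j=\Gamma(\max(\rho,1)\ell-\rho j)+O(1)$. Thus REG$_q$ and IQL both satisfy
$$\log\Lambda=\kappa\Gamma\ell^2/2+O(\ell).$$
Take $\ell=\lfloor\sqrt{2\log n/(\kappa\Gamma)}\rfloor-c_0$, so that $\kappa\Gamma\ell^2/2\le\log n-c_0\kappa\Gamma\ell$. For a large enough integer $c_0=c_0(\gamma,q)$ and all large $n$, we get $SK\iota\Lambda/(nu^2)\le u=O(\varepsilon_n)$.

For EQL, $\Lambda\le4^\ell e^{H^2/u}$. Let $u$ be the smallest power of $\gamma$ that is at least $2H^2/\log n$. Then $\Lambda\le n^{1/2+o(1)}$ and $u=O(1/\log n)$. In each case Theorem 4.4 gives part 1.

**Lower bound.** Use the instance of Appendix A.1 with $\delta=1$ and $k$ large. Put $u_0=k^3\gamma^k$ and $\alpha_0=u_0^{1/\min(\rho,1)}$. Choose:

- for REG$_q$, $\nu_t=\min\{1,(k^2\alpha_0\gamma^{t-k})^\rho\}$;
- for IQL, $\nu_t=\min\{1,k^2u_0\}$;
- for EQL, $\nu_t=1$ for $t<k$, and $\nu_k=\exp(-1/(k^2u_0))$.

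Work on the event of Lemma A.1(b). It suffices to show that $\hat Q(o,1)>\hat Q(o,0)$ for every $u$.

For the $t$-th state of either chain, let $m$ be the empirical frequency of action 1. Let $y_t$ be its value minus $\hat V(\bot)$, and put $x_t=\gamma y_{t+1}$. Then $y_{k+1}=H$ and $0\le y_t\le x_t\le H\gamma^{k+1-t}$. Dropping the index, the backups read
$$\begin{aligned}
\mathrm{REG}_q:&\quad(1-m)\big[1-(1-y/\alpha)_+^\rho\big]=m\big[(1+(x-y)/\alpha)^\rho-1\big],\\
\mathrm{IQL}:&\quad u(1-m)y=m(x-y),\\
\mathrm{EQL}:&\quad y=u\log\big(1+m(e^{x/u}-1)\big).
\end{aligned} \tag{8}$$
Telescoping along either chain gives $\gamma y_1=H\gamma^{k+1}-\sum_t\gamma^t(x_t-y_t)$. Also,
$$\hat Q(o,1)-\hat Q(o,0)=\zeta+\gamma y_1^{\rm bad}-\gamma y_1^{\rm good},\qquad\zeta=\Theta(\gamma^k/\log k). \tag{9}$$

**Case $u\ge u_0$: the good chain loses its value.** We find a depth $t$ on the good chain with $y_t=O(k^{-2})x_t$, uniformly in $u$. On this chain, $m\le\gamma^t/2\le1/2$. Let $t_0$ be the least $t$ with $\gamma^t\le k^{-2}$. For large $k$, we have $t_0\le k$ and $x_{t_0}\le Hk^2\gamma^k\le u$.

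- For REG$_q$ with $\rho\ge1$, take $t=t_0$, so that $x\le\alpha$. On $[0,1]$ we have $1-(1-z)^\rho\ge z$ and $(1+z)^\rho-1\le2^\rho z$. Then (8) gives $y\le2^{\rho+1}mx$.
- For REG$_q$ with $\rho<1$, take $t=k$. The right side of (8) is at most $m(x/\alpha)^\rho\le mH/u<1/2$, which forces $y<\alpha$. Then $1-(1-z)^\rho\ge\rho z$ and $(1+z)^\rho-1\le\rho z$ give $y\le2mx$.
- For IQL, take $t=k$. Then $y\le2mx/u\le x/k^3$.
- For EQL, take $t=t_0$. Since $x\le u$, we get $y\le2mx$.

Thus $\gamma y_1^{\rm good}\le\gamma^ty_t=O(\gamma^k/k^2)<\zeta$, and (9) is positive.

**Case $u<u_0$: the bad chain keeps its value.** If $\nu_t=1$, then $m=1$ and $y_t=x_t$. Otherwise $m\ge\nu_t/2$, and (8) gives
$$x-y\le\alpha m^{-1/\rho}\ \ (\mathrm{REG}_q),\qquad x-y\le ux/m\ \ (\mathrm{IQL}),\qquad x-y\le u\log(1/m)\ \ (\mathrm{EQL}).$$
In each case our choice of $\nu_t$ yields $\gamma^t(x_t-y_t)=O(\gamma^k/k^2)$. Summing over $t$,
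$$\gamma y_1^{\rm bad}\ge H\gamma^{k+1}-O(\gamma^k/k)>\gamma y_1^{\rm good}-\zeta.$$
Again (9) is positive.

**Choice of $k$.** Let $k$ be the least integer with $\prod_t\nu_t^{-1}\ge n$. It tends to infinity with $n$. For REG$_q$,
$$\log(1/\nu_t)\ge\Gamma\big(\max(\rho,1)k-\rho(k-t)\big)-O(\log k).$$
So REG$_q$ and IQL both have $\sum_t\log(1/\nu_t)\ge\kappa\Gamma k^2/2-O(k\log k)$. This gives
$$k\le\sqrt{2\log n/(\kappa\Gamma)}+O(\log\log n).$$
For EQL the sum equals $\gamma^{-k}/k^5$, so $k=O(\log\log n)$ and $\gamma^{-k}=O(k^5\log n)$.

In every case, $k=O(\log(1/\varepsilon_n))$ and $\gamma^k\ge\varepsilon_n/\log^{O(1)}(1/\varepsilon_n)=n^{-o(1)}$. For large $n$, the hypothesis of Lemma A.1 therefore holds and $2k+4\le\log n$. The bound (2) gives part 2. ∎

### A.4. Proof of Theorem 4.6

At a visited state, (3) is the REG$_2$ backup with parameter $\alpha N(s)^{-\beta}$, clipped at zero. The iteration is therefore a $\gamma$-contraction on $[0,H]^S$. Its fixed point satisfies
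$$\sum_aN(s,a)\hat A(s,a)_+\le\alpha N(s)^{1-\beta}, \tag{10}$$
with equality when $\hat V(s)>0$.

**Pessimism.** Suppose $\hat V(s)>0$. Let $\chi=\sum_a\hat\pi(a|s)^2/N(s,a)$, summed over visited actions. Cauchy–Schwarz gives $N(s)\chi\ge1$. By equality in (10), $\hat A(s,a)=\alpha N(s)^{1-\beta}\hat\pi(a|s)/N(s,a)$ on the support of $\hat\pi$. Since $\beta\le1/2$,
$$\mathbb E_{\hat\pi}[\hat A]=\alpha N(s)^{1-\beta}\chi\ge\alpha\sqrt\chi.$$
Lemma A.2(b) and Cauchy–Schwarz give $\mathbb E_{\hat\pi}|\Delta|\le H\sqrt{K\iota\chi}=\alpha\sqrt\chi$. Hence
$$\hat V(s)=\mathbb E_{\hat\pi}[r+\gamma P\hat V+\Delta-\hat A]\le\mathbb E_{\hat\pi}[r+\gamma P\hat V].$$
The same inequality holds when $\hat V(s)=0$, because $r$ and $\hat V$ are nonnegative. Iterating it gives $\hat V\le V^{\hat\pi}$.

**Bias.** On $\mathcal Z$, (10) and Lemma A.2(a) give $\hat A(s,a)\le4\alpha n^{-\beta}d_\mu(s)^{1-\beta}/d_\mu(s,a)$. By Assumption 3.1 and concavity,
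$$\mathbb E_{d^*}[\hat A\,\mathbb I_{\mathcal Z}]\le4\alpha Cn^{-\beta}\sum_sd_\mu(s)^{1-\beta}\le4\alpha C(S/n)^\beta.$$
Since $J_{\hat\pi}\ge\mathbb E_{d_0}[\hat V]$, Lemma A.3 completes the proof. ∎
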